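# NONPARAMETRIC IDENTIFICATION OF FINITE MIXTURES BY CONVEXITY

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the identification theorem of Bonhomme, Jochmans, and Robin (2012). Within the class of finite mixtures with linearly independent components and positive mixing proportions, three conditionally i.i.d. measurements determine the number of components, their densities, and the proportions, up to relabeling. We reweight the third measurement by $\varphi(y_1)\varphi(y_2)$ and let $\varphi$ vary. The densities so obtained form a simplex whose vertices are the components. The proof uses no matrix decomposition, series expansion, or uniqueness theorem for arrays.

Keywords: convexity, finite-mixture model, nonparametric identification, repeated measurements.

## I INTRODUCTION

Repeated measurements make it possible to learn a finite mixture without parametrizing its components (Hall and Zhou, 2003). Bonhomme, Jochmans, and Robin (2012), henceforth BJR, show in their Theorem 2.1 that three conditionally i.i.d. measurements are enough under a rank condition.[1] All their estimators are built on this theorem. Our purpose is to give it a simpler proof.

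The proof rests on one identity. Weighting the data by $\varphi(y_1)\varphi(y_2)$ multiplies each mixing proportion by the square of the mean of $\varphi$ in that component. Squares are nonnegative, so reweighting never leads outside the convex hull of the components. The rank condition lets us choose the means freely, so reweighting reaches every point of the hull. The hull is therefore observable, and so are its vertices.

The earlier proofs that we know follow one of three routes. The first, taken by Allman, Matias, and Rhodes (2009), discretizes the outcomes and appeals to the theorem of Kruskal (1977). The second is spectral and descends from Jennrich's work reported in Harshman (1970); see also Leurgans, Ross, and Abel (1993) and, for an operator treatment, Vandermeulen and Scott (2019). BJR take this route. They expand the densities in a basis, whiten the coefficient matrices, diagonalize them jointly, and pass to a limit. This also requires uniqueness of the joint diagonalization, which Bonhomme, Jochmans, and Robin (2016b) invoke as a separate result. The third route uses ranks, as in Elby and Bub (1994) and Koiran and Oliveira (2025) [Appendix B]. Its shortest version known to us is that of Kirkpatrick (2001) [Appendix]. He takes two decompositions, notes that their factors span the same space, and expands one set of factors in the other. A lemma on when a sum of products is itself a product then shows that the change of basis is a scaled permutation.

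Our argument needs no diagonalization, no lemma on products, and no matching of two decompositions. It can do without them because it exploits the positivity of the mixing proportions. The algebraic theorems just cited also cover signed weights, which do not arise in a mixture and which we do not treat.

Several ingredients are borrowed. BJR [Section 3.2] use weights of the form $\varphi(y_1)\varphi(y_2)$, one for each component, computed after the diagonalization. Our reweighting map is a function-space form of the map iterated in the tensor power method (Anandkumar, Ge, Hsu, Kakade, and Telgarsky, 2014). Reading components off the corners of a convex set is familiar under separability or irreducibility conditions, which are stronger than linear independence (Donoho and Stodden, 2003; Blanchard and Scott, 2014). Finally, the matrix counterpart of our simplex is the classical fact that the joint numerical range of commuting Hermitian matrices is the convex hull of their joint eigenvalues (see Li, Poon, and Wang, 2020). What we add, and have not seen elsewhere, is that the range of the reweighting map proves identification by itself. None of the cited results is used in our proofs.

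Section II states and proves the theorem. Section III adds an explicit recovery procedure and covers measurements that are not identically distributed. These two additions are proved in the appendix and are not needed for Section II.

[1] Numbering refers to the version of September 13, 2012. A revision appeared as Bonhomme, Jochmans, and Robin (2016a).

## II IDENTIFICATION

Let $y_1,\ldots,y_T$ take values in a space $\mathscr Y$ equipped with a $\sigma$-finite measure, so that both continuous and discrete outcomes are allowed. Densities and integrals refer to this measure, and densities that agree almost everywhere are regarded as equal. The joint density of the measurements is

$$f(y_1,\ldots,y_T)=\sum_{k=1}^K\omega_k\prod_{t=1}^T f_k(y_t),\tag{2.1}$$

where the integer $K$, the probability densities $f_k$, and the mixing proportions $\omega_k$ are all unknown.

**Assumption 2.1** (Rank condition)**.** *The densities $f_1,\ldots,f_K$ are linearly independent, and $\omega_k>0$ for all $k$.*

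BJR require positive proportions and full column rank of the matrix $\Gamma$ whose $k$th column holds the first $I$ Fourier coefficients of $f_k$. This implies Assumption 2.1, because $\sum_k c_kf_k=0$ gives $\Gamma c=0$. Their further conditions of compact support, boundedness, and square-integrability are not needed here.

**Theorem 2.1** (Identification)**.** *Let $T\ge3$. Among models (2.1) that satisfy Assumption 2.1, the density $f$ determines (i) the number of components, (ii) the component densities, and (iii) the mixing proportions, the last two up to a common relabeling.*

*Proof.* By integrating out any further measurements, we may take $T=3$. For a bounded measurable $\varphi:\mathscr Y\to\mathbb R$, put $m_k(\varphi)\equiv\int\varphi f_k$. By (2.1),

$$q_\varphi(y)\equiv\iint\varphi(y_1)\,\varphi(y_2)\,f(y_1,y_2,y)\,\mathrm dy_1\mathrm dy_2=\sum_{k=1}^K\omega_k\,m_k(\varphi)^2\,f_k(y).\tag{2.2}$$

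The set $\mathscr S\equiv\{q_\varphi:\int q_\varphi=1\}$ is defined from $f$ alone. We claim that

$$\mathscr S=\Big\{\sum_{k=1}^K p_kf_k:\ p_k\ge0,\ \sum_{k=1}^K p_k=1\Big\}.\tag{2.3}$$

The inclusion $\subseteq$ holds because the coefficients in (2.2) are nonnegative and sum to $\int q_\varphi$. For the converse, note that the linear map $\varphi\mapsto(m_1(\varphi),\ldots,m_K(\varphi))$ is onto $\mathbb R^K$. Indeed, if $c$ is orthogonal to its range, the choice $\varphi=\operatorname{sign}(\sum_kc_kf_k)$ gives $\int|\sum_kc_kf_k|=0$, so $c=0$. Given a probability vector $p$, we can thus choose $\varphi$ with $m_k(\varphi)=\sqrt{p_k/\omega_k}$ for all $k$, and then $q_\varphi=\sum_kp_kf_k$.

As the $f_k$ are linearly independent, (2.3) is a simplex whose extreme points are exactly $f_1,\ldots,f_K$. This gives (i) and (ii). The proportions are the unique coefficients of the marginal density $\sum_k\omega_kf_k$ on $f_1,\ldots,f_K$, which gives (iii). $\square$

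The inclusion $\subseteq$ did not use linear independence. As a result, the rank condition need not be imposed on a rival model with at most $K$ components.[2]

**Corollary 2.1** (Minimality)**.** *Let $T\geq 3$ and let Assumption 2.1 hold. Any representation of $f$ in the form (2.1), with arbitrary densities $g_1,\ldots,g_L$ and positive proportions, has $L\ge K$. If $L=K$, it is a relabeling of the true one.*

*Proof.* Each $f_k$ lies in $\mathscr S$, and $\mathscr S$ lies in the convex hull of the $g_l$. The $g_l$ therefore span a space of dimension at least $K$, so $L\ge K$. If $L=K$, they are linearly independent and Theorem 2.1 applies. $\square$

[2] Some restriction on larger rivals is unavoidable, here as in BJR; see Vandermeulen and Scott (2019). For a binary outcome, mix the success probabilities $(1/4,3/4)$ in proportions $(1/2,1/2)$, or mix $(0,1/2,1)$ in proportions $(1/8,3/4,1/8)$. The two mixing distributions share their first three moments, so they give the same $f$ when $T=3$.

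## III EXTENSIONS

### 3.1 Recovery from moment matrices

BJR recover the mixture from matrices of moments. The vertices of $\mathscr S$ can be located from the same matrices. Let $\chi\equiv(\chi_1,\ldots,\chi_I)'$ be a vector of functions that are integrable under every $f_k$, and let $\Gamma$ be the $I\times K$ matrix with columns $\gamma_k\equiv\int\chi f_k$. In BJR the $f_k$ are square-integrable and the $\chi_i$ are the leading elements of an orthonormal basis. The moments

$$\sigma\equiv\mathbb E[\chi(y_1)],\qquad\Sigma_0\equiv\mathbb E[\chi(y_1)\chi(y_2)'],\qquad\Sigma_j\equiv\mathbb E[\chi(y_1)\chi(y_2)'\chi_j(y_3)],\quad j=1,\ldots,I,$$

are observable.

A strictly convex function on a simplex can reach its maximum only at a vertex. This suggests finding one vertex, passing to the opposite face, and repeating. For $r=1,2,\ldots$, let $a_r$ be any solution to

$$\max_{a\in\mathbb R^I}\ \sum_{j=1}^I(a'\Sigma_ja)^2\quad\text{subject to}\quad a'\Sigma_0a=1,\qquad a'\Sigma_0a_s=0\ \text{ for all } s<r.\tag{3.1}$$

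**Theorem 3.1** (Recovery)**.** *Let (2.1) hold with $T\ge3$, positive proportions, and $\operatorname{rank}[\Gamma]=K$. Then (3.1) has a solution for each $r\le K$ and is infeasible for $r=K+1$. After relabeling,*

$$f_k=q_{a_k'\chi},\qquad\omega_k=(a_k'\sigma)^2,\qquad k=1,\ldots,K,$$

*with $q$ defined by the integral in (2.2).*

The criterion in (3.1) is a one-column version of the joint-diagonalization criterion of Cardoso and Souloumiac (1993), which BJR use. Extracting components one at a time is also standard; see Anandkumar et al. (2014).

### 3.2 Non-identically distributed measurements

BJR remark in their first footnote that identical distributions are not essential; see also Allman, Matias, and Rhodes (2009) [Theorem 8]. The model is now

$$f(y_1,\ldots,y_T)=\sum_{k=1}^K\omega_k\prod_{t=1}^Tf_{kt}(y_t).\tag{3.2}$$

Our proof carries over with weights $\varphi(y_1)\psi(y_2)$ that satisfy the observable restriction $\mathbb E[\varphi(y_1)-\psi(y_2)\,|\,y_3]=0$. This restriction restores the squares in (2.2).

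**Theorem 3.2** (Non-identical distributions)**.** *Let $T\ge3$. Consider the models (3.2) in which all $\omega_k$ are positive and, for each $t=1,2,3$, the densities $f_{1t},\ldots,f_{Kt}$ are linearly independent. Among these, $f$ determines $K$ and, up to a common relabeling of $k$, all the $f_{kt}$ and $\omega_k$.*

## IV CONCLUSION

Under the rank condition, three measurements reveal the convex hull of the component densities, and the whole mixture can be read off this hull and the marginal density. Our results concern the population distribution; we have not revisited the large-sample theory of BJR's estimators. The sampling behavior of an empirical version of (3.1) is a natural next question.

## APPENDIX: PROOFS FOR SECTION III

*Proof of Theorem 3.1.* Conditional independence gives, for $a,b\in\mathbb R^I$,

$$a'\sigma=\sum_k\omega_k\,a'\gamma_k,\qquad a'\Sigma_0b=\sum_k\omega_k(a'\gamma_k)(b'\gamma_k),\qquad a'\Sigma_ja=\sum_k\omega_k(a'\gamma_k)^2\gamma_{kj},$$

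where $\gamma_{kj}$ is the $j$th entry of $\gamma_k$. Let $p(a)$ be the vector with entries $p_k(a)\equiv\omega_k(a'\gamma_k)^2$. The objective in (3.1) is then $\|\Gamma p(a)\|^2$, and the first constraint is $\sum_kp_k(a)=1$.

Write $e_1,\ldots,e_K$ for the unit vectors of $\mathbb R^K$. Suppose inductively that, after relabeling, $p(a_s)=e_s$ for all $s<r$. Then $a'\Sigma_0a_s=\pm\sqrt{\omega_s}\,a'\gamma_s$. The constraints therefore say exactly that $p(a)$ is a probability vector whose first $r-1$ entries vanish. For $r=K+1$ there is no such vector. For $r\le K$, these vectors form the simplex with vertices $e_r,\ldots,e_K$, and each of them equals $p(a)$ for some $a$, because $\Gamma'$ maps onto $\mathbb R^K$. Since $\Gamma$ has full column rank, $p\mapsto\|\Gamma p\|^2$ is strictly convex. Its maximum over this simplex is attained, and only at vertices. So $a_r$ exists, and $p(a_r)=e_r$ after relabeling the components $r,\ldots,K$. This completes the induction.

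Identity (2.2) holds for every $\varphi$ that is integrable under each component. Hence $p(a_k)=e_k$ gives $q_{a_k'\chi}=f_k$. It also gives $a_k'\sigma=\pm\sqrt{\omega_k}$. $\square$

*Proof of Theorem 3.2.* Write $f(y_1,y_2,y_3)$ for the density of the first three measurements, and put $m_{kt}(\varphi)\equiv\int\varphi f_{kt}$ for bounded measurable $\varphi$. As shown in the proof of Theorem 2.1, the map $\varphi\mapsto(m_{1t}(\varphi),\ldots,m_{Kt}(\varphi))$ is onto $\mathbb R^K$ for each $t=1,2,3$.

Call a pair $(\varphi,\psi)$ of bounded measurable functions *matched* if

$$\iint[\varphi(y_1)-\psi(y_2)]\,f(y_1,y_2,y)\,\mathrm dy_1\mathrm dy_2=\sum_k\omega_k\,[m_{k1}(\varphi)-m_{k2}(\psi)]\,f_{k3}(y)$$

vanishes almost everywhere. The left side shows that this property depends on $f$ alone. The right side shows that it holds if and only if $m_{k1}(\varphi)=m_{k2}(\psi)$ for all $k$. Denote these common values by $c_k$. By surjectivity, every $c\in\mathbb R^K$ arises from a matched pair, and for such a pair

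$$\iint\varphi(y_1)\,\psi(y_2)\,f(y_1,y_2,y)\,\mathrm dy_1\mathrm dy_2=\sum_k\omega_k\,c_k^2\,f_{k3}(y).$$

The functions of this form that integrate to one make up the simplex with vertices $f_{13},\ldots,f_{K3}$. Thus $f$ determines $K$ and these densities.

Fix their labels, and choose bounded functions $h_k$ with $\int h_kf_{l3}=1\{k=l\}$. Then

$$\int h_k(y_3)\,f(y_1,\ldots,y_T)\,\mathrm dy_3=\omega_k\prod_{t\ne3}f_{kt}(y_t).$$

The left side is known. Its total mass is $\omega_k$, and its marginals, divided by $\omega_k$, are the remaining $f_{kt}$. $\square$

## REFERENCES

Allman, E. S., C. Matias, and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Anandkumar, A., R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky (2014). Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15:2773–2832.

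Blanchard, G. and C. Scott (2014). Decontamination of mutually contaminated models. *Proceedings of the 17th International Conference on Artificial Intelligence and Statistics*.

Bonhomme, S., K. Jochmans, and J.-M. Robin (2012). Nonparametric estimation of finite-mixture models. Manuscript, version of September 13.

Bonhomme, S., K. Jochmans, and J.-M. Robin (2016a). Nonparametric estimation of finite mixtures from repeated measurements. *Journal of the Royal Statistical Society, Series B*, 78:211–229.

Bonhomme, S., K. Jochmans, and J.-M. Robin (2016b). Estimating multivariate latent-structure models. *Annals of Statistics*, 44:540–563.

Cardoso, J.-F. and A. Souloumiac (1993). Blind beamforming for non-Gaussian signals. *IEE Proceedings F*, 140:362–370.

Donoho, D. and V. Stodden (2003). When does non-negative matrix factorization give a correct decomposition into parts? *Advances in Neural Information Processing Systems*, 16.

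Elby, A. and J. Bub (1994). Triorthogonal uniqueness theorem and its relevance to the interpretation of quantum mechanics. *Physical Review A*, 49:4213–4216.

Hall, P. and X.-H. Zhou (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 31:201–224.

Harshman, R. A. (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 16:1–84.

Kirkpatrick, K. A. (2001). Uniqueness of a convex sum of products of projectors. arXiv:quant-ph/0104093.

Koiran, P. and R. Oliveira (2025). Tensor decomposition beyond uniqueness, with an application to the minrank problem. arXiv:2510.26587.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18:95–138.

Leurgans, S. E., R. T. Ross, and R. B. Abel (1993). A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 14:1064–1083.

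Li, C.-K., Y.-T. Poon, and Y.-S. Wang (2020). Joint numerical ranges and commutativity of matrices. arXiv:2002.02768.

Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47:2704–2733.
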